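# Beating the Gaussian Sketch: Sharp Limits for Data-Aware Sparse Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian sketch with $n$ rows solves a $d$-dimensional least squares problem with expected relative error $d/(n-d-1)$. Dereziński showed that LESS embeddings, which are built from the data matrix and have $d$ non-zeros per row, reproduce this error. We ask how much better a sparse sketch can do if it makes full use of the data matrix. Allowing any data-dependent sketch with $k$ non-zeros per row, and any estimator, we determine the optimal worst-case error up to a constant factor for every $k$, once $n/d$ exceeds a constant. When $1\ll\ln(n/d)\ll d$, its ratio to the Gaussian error lies asymptotically between $(1+\sqrt\gamma)^{-2}$ and $(1+\gamma)^{-1}$, where $\gamma=2k\ln(n/d)/d$. In this range, the Gaussian formula is therefore optimal if and only if $k=o(d/\ln(n/d))$. At the density of LESS it can be improved by a factor of $(2+o(1))\ln(n/d)$, and by no more. When $n$ is proportional to $d$, no sketch with $k=o(d)$ beats it. Analogous bounds hold for Randomized SVD. The main tool is a bound on the projections of a Gaussian matrix onto all subspaces spanned by sparse vectors, however ill-conditioned those vectors are.

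## 1 Introduction

In a least squares task we are given an $N\times d$ matrix $A$ of rank $d$ and a vector $b$, and we seek

$$w^*=\arg\min_w L(w),\qquad L(w)=\|Aw-b\|^2 .$$

Sketching replaces $(A,b)$ by $(SA,Sb)$, where $S$ has $n\ll N$ rows. If $S$ is Gaussian, the solution $\hat w$ of the smaller problem satisfies

$$\mathbb E\big[L(\hat w)-L(w^*)\big]=\frac{d}{n-d-1}\,L(w^*). \tag{1}$$

In his work on Algorithmic Gaussianization, Dereziński [Der23, Theorem 3] proved that (1) holds up to a factor $1+\tilde O(1/\sqrt d)$ for Leverage Score Sparsified (LESS) embeddings [DLDM21], which have only $d$ non-zeros per row.

The Gaussian sketch is the right benchmark for oblivious methods. As $N\to\infty$, no oblivious embedding gives sketch-and-solve a smaller worst-case error [EW26]. But LESS is not oblivious, and a sketch that looks at $A$ need not obey (1). For example, the dense sketch $S=A^\top$ has $d$ rows and no error at all. The only obstacle is sparsity. So we ask: how dense must a sketch be to beat the Gaussian formula, and by how much can it do so?

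The available lower bounds count the entries of $b$ that the sketch touches. With $k$ non-zeros per row they give error $\Omega(d/(nk))$ [CP19]. At the density of LESS, this leaves room for an improvement by a factor of $d$.

We close this gap. Our main result (Theorem 1) is a lower bound for all data-aware sparse sketches and all estimators, and Theorem 2 gives a construction that matches it. For $1\ll\ln(n/d)\ll d$, they show that

$$\text{optimal relative error}\ \sim\ \begin{cases}\dfrac{d}{n-d-1}&\text{if }k\ln(n/d)\ll d,\\[3mm] \dfrac{d^2}{2nk\ln(n/d)}&\text{if }k\ln(n/d)\gg d.\end{cases}$$

We also show that the exact expression in (1) is a barrier when $n/d$ stays bounded (Theorem 3), and we carry the results over to low-rank approximation (Corollary 3).

## 2 Main result: The optimal error of a sparse sketch

Let $\mathcal S_{n,k}$ be the set of real $n\times N$ matrices with at most $k$ non-zeros in each row.

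**Definition 1 (Sketching scheme).** An $(n,k)$-scheme for $A$ draws a random $S\in\mathcal S_{n,k}$, whose distribution may depend arbitrarily on $A$ but not on $b$. It returns an estimate $\hat w$, which may be any function of $A$, $Sb$ and the scheme's randomness. The *error* of the scheme is the smallest $\rho$ such that

$$\mathbb E\big[L(\hat w)-L(w^*)\big]\le\rho\,L(w^*)\qquad\text{for all }b.$$

We write $\rho(d,n,k)$ for the supremum, over all $N$ and all $N\times d$ matrices $A$ of rank $d$, of the infimum of this error over schemes.

The definition covers leverage score sampling, volume sampling, and every $p$-sparsified sketch of [Der23]. It places no limit on computation, and the estimator sees all of $A$. Throughout, $C$ and $C_0$ are sufficiently large absolute constants, and

$$\Lambda=\ln(n/d),\qquad \gamma=\frac{2k\Lambda}{d}.$$

**Theorem 1 (Main result).** *For all $d,k\ge1$ and $n\ge C_0d$,*

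$$\rho(d,n,k)\ \ge\ \frac{1-C\Lambda^{-1/4}}{(1+\sqrt\gamma)^2}\cdot\frac dn .$$

*Also, $\rho(d,n,k)\ge d/(nk)$.*

The second inequality is the counting bound, which we need only when $n$ is exponential in $d$. The next result shows that the logarithm in $\gamma$, and the constant 2 in front of it, belong there.

**Theorem 2 (Matching construction).** *For all $d,k\ge1$ and $n\ge C_0d$, every $A$ has an $(n,k)$-scheme with error at most*

$$\frac{1+C\min\{k,\Lambda\}^{-1/4}}{1+\gamma\,\frac{d}{d+2\Lambda}}\cdot\frac dn ,$$

*and an $(n,1)$-scheme with error at most $(1+C/\Lambda)\,d/n$. In both, $\hat w$ is linear in $Sb$ and $\mathbb E\hat w=w^*$.*

The first scheme samples rows of $A$ by leverage scores, as LESS does. It then adds up rows that point in similar directions, whereas LESS adds up unrelated rows. The proof is in Appendix D.

**Corollary 1.** *For all $d,k\ge1$ and $n\ge C_0d$,*

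$$\rho(d,n,k)=\Theta\left(\frac{d}{n\,\big(1+k\min\{1,\Lambda/d\}\big)}\right). \tag{2}$$

*If $\Lambda\to\infty$ and $\Lambda=o(d)$, then, uniformly in $k$,*

$$\frac{1-o(1)}{(1+\sqrt\gamma)^2}\ \le\ \frac{\rho(d,n,k)}{d/(n-d-1)}\ \le\ \frac{1+o(1)}{1+\gamma}. \tag{3}$$

*In particular, the ratio in (3) tends to 1 if and only if $\gamma\to0$.*

*Proof.* Only the upper bound in (3) is not immediate. If $k\le\sqrt{d/\Lambda}$, then $\gamma=o(1)$ and we use the second scheme of Theorem 2. Otherwise $\min\{k,\Lambda\}\to\infty$ and we use the first. ∎

The two sides of (3) agree asymptotically when $\gamma\to0$ or $\gamma\to\infty$, and they never differ by more than a factor $2+o(1)$.

This picture is the reverse of the one in [Der23]. There, the Hanson–Wright constant of a leverage score sparsified sketch is $\tilde\Theta(1+\sqrt{d/k})$, so it improves until $k\approx d$ and is flat afterwards. The optimal least squares error is flat until $k\approx d/\Lambda$, and only then starts to improve.

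**Remark 1.** The estimators of Theorem 2 have the form $\hat w=WSb$ with $WSA=I$. They therefore minimize the weighted sketched loss $\|WS(Aw-b)\|^2$. The unweighted loss also beats (1) once $k\gg d$. To see this, take $\lfloor n/d\rfloor$ independent copies of the matrix $WS$ from the $(k,1)$-scheme, and stack them. The result has at most $n$ rows, each $k$-sparse. Its ordinary sketched solution is an average of independent unbiased estimates, so its error is $O(d^2/(nk))$.

The bounds above do not distinguish $d/n$ from $d/(n-d-1)$. The difference matters for nearly square sketches, and there the full Gaussian formula is the barrier.

**Theorem 3 (Bounded oversampling).** *If $d\to\infty$, $n/d\to\alpha\in(1,\infty)$ and $k=o(d)$, then*

$$\rho(d,n,k)\ \ge\ (1-o(1))\,\frac{d}{n-d-1}.$$

The proof is in Appendix E.

## 3 Applications: LESS embeddings and Randomized SVD

### 3.1 Sketched least squares at the density of LESS

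Setting $k=d$ in (3) shows how far the guarantee of [Der23, Theorem 3] can be improved without enlarging the sketch or making it denser.

**Corollary 2.** *If $n/d\to\infty$ and $\ln(n/d)=o(d)$, then*

$$\rho(d,n,d)=\frac{1+o(1)}{2\ln(n/d)}\cdot\frac{d}{n-d-1}.$$

This is a statement about accuracy for a given size and sparsity. We do not claim that the optimal scheme runs as fast as LESS.

### 3.2 Randomized SVD

Let $M$ be a matrix with $N$ rows, and let $M_d$ be its best rank-$d$ approximation. Randomized SVD projects $M$ onto the row span of $SM$. For Gaussian $S$, the expected squared Frobenius error is at most $(1+\frac{d}{n-d-1})\|M-M_d\|_F^2$ [HMT11]. To compare this with the best sparse sketch, chosen with full knowledge of $M$, define

$$\rho_{\rm svd}(d,n,k)=\sup_{M:\ \operatorname{rank}M>d}\ \inf_{S\in\mathcal S_{n,k}}\frac{\|M-M\,\mathrm{Proj}_{SM}\|_F^2}{\|M-M_d\|_F^2}-1 .$$

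**Corollary 3.** *Formula (2) and Theorem 3 hold for $\rho_{\rm svd}$. So do Theorem 1 and (3), with $(1+\sqrt{2\gamma})^2$ in place of $(1+\sqrt\gamma)^2$.*

For the upper bounds, let $A$ hold the top $d$ left singular vectors of $M$. Apply a scheme from Theorem 2, with error $\rho$, to all columns of $M$ using the same randomness. Then $\mathbb E\|M-AWSM\|_F^2\le(1+\rho)\|M-M_d\|_F^2$, and the rows of $AWSM$ lie in the row span of $SM$. The lower bounds are proved together with Theorems 1 and 3.

## 4 Key technical result: Projections onto sparsely spanned subspaces

Let $P_S$ be the orthogonal projector onto the row span of $S$. If $G$ is an $N\times d$ standard Gaussian matrix and $S$ is fixed with rank $n$, then $\|P_SG\|_F\approx\sqrt{nd}$. The next theorem bounds what can be gained by choosing a sparse $S$ after seeing $G$.

**Theorem 4.** *Let $n,k\le N$ and $\epsilon\in(0,1]$. Then*

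$$\mathbb E\sup_{S\in\mathcal S_{n,k}}\|P_SG\|_F\ \le\ (1+\epsilon)\sqrt{nd}+\Big(\sqrt{2\ln(eN/k)}+\frac9\epsilon\Big)\sqrt{nk}.$$

One cannot prove this by rounding the entries of $S$ to a net. The rows may be almost linearly dependent, and then an arbitrarily small change in $S$ moves $P_S$ a long way. We use instead that every matrix $P_SG$ has the form $S^\top Y$. For a fixed sparsity pattern this is a bilinear function of few variables, so its tensor powers span a space of small dimension. That dimension controls the moments of the supremum, and conditioning plays no role. The proof is in Appendix C.

The link to regression is the following lemma, proved in Appendix B. For an $N\times d$ matrix $U$ with orthonormal columns, where $N>d$, put

$$\Phi(U)=\sup_{\lambda>0}\ \inf_{S\in\mathcal S_{n,k}}\operatorname{tr}\big(U^\top P_SU+\lambda I\big)^{-1}.$$

**Lemma 1.** *For every such $U$,*

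$$\rho(d,n,k)\ge\frac{\Phi(U)-d}{N-d},\qquad \rho_{\rm svd}(d,n,k)\ge\frac{\Phi(U)-n}{N-d}.$$

**Proof of Theorem 1.** By the inequality between arithmetic and harmonic means,

$$\Phi(U)\ \ge\ d^2\big/\sup\nolimits_S\|P_SU\|_F^2. \tag{4}$$

Let $\mu\ge1$ be a parameter and set $N=\lceil\mu n(1+\gamma)\rceil$, so that $N\ge\max\{n,k\}$. We have $N/k\le4\mu\Lambda(n/d)(1+1/\gamma)$. Since $2k/d=\gamma/\Lambda$ and $\gamma\ln(1+1/\gamma)\le1$, it follows that

$$\frac{2k}{d}\ln\frac{eN}{k}\ \le\ \gamma_\mu+\gamma\,\frac{\ln(4e\Lambda)}{\Lambda}+\frac1\Lambda,\qquad\text{where }\gamma_\mu=\gamma\Big(1+\frac{\ln\mu}{\Lambda}\Big).$$

The supremum in Theorem 4 is a 1-Lipschitz function of $G$. By Lemma 2 (Appendix A), with probability at least $1-2e^{-2}>0$, it exceeds its mean by at most 2 and also $\sigma_{\min}(G)\ge\sqrt N-\sqrt d-2$. Fix such a $G$. Theorem 4 with $\epsilon=\Lambda^{-1/4}$ gives

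$$\sup_S\|P_SG\|_F\le\big(1+O(\Lambda^{-1/4})\big)\big(1+\sqrt{\gamma_\mu}\big)\sqrt{nd}.$$

Let $U=G(G^\top G)^{-1/2}$. Then $\|P_SU\|_F\le\|P_SG\|_F/\sigma_{\min}(G)$, and $\sigma_{\min}(G)\ge(1-3e^{-\Lambda/2})\sqrt N$. By (4),

$$\frac{\Phi(U)}N\ \ge\ \frac{1-O(\Lambda^{-1/4})}{(1+\sqrt{\gamma_\mu})^2}\cdot\frac dn. \tag{5}$$

For $\rho$, take $\mu=\Lambda$. Then $\gamma_\mu=\gamma(1+\frac{\ln\Lambda}{\Lambda})$, and $d/N\le\frac{d}{\Lambda n(1+\gamma)}$ is an $O(1/\Lambda)$ fraction of the right side of (5). Lemma 1 gives the claim.

For $\rho_{\rm svd}$, take $\mu=\Lambda n/d$. Then $\gamma_\mu=\gamma(2+\frac{\ln\Lambda}{\Lambda})$ and $n/N\le\frac{d}{\Lambda n(1+\gamma)}$, and we conclude in the same way.

Finally, let $U$ be a scaled stack of identity matrices, so that every row has squared norm $d/N$. A matrix in $\mathcal S_{n,k}$ has at most $nk$ non-zero columns, so $\|P_SU\|_F^2\le nkd/N$. Letting $N\to\infty$ in (4) and Lemma 1 gives the bound $d/(nk)$ for both $\rho$ and $\rho_{\rm svd}$. ∎

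## 5 Background and related work

### 5.1 Lower bounds for sketched least squares

The closest sharp result is due to Epperly and Webber [EW26]. They find the exact minimax error of sketch-and-solve and of Randomized SVD over oblivious embeddings. Sridhar, Pilanci and Özgür [SPÖ20] allow general estimators, but for Gaussian sketches. Pilanci and Wainwright [PW16] allow general estimators under the assumption $\|\mathbb EP_S\|=O(n/N)$, which rules out any significant alignment of $S$ with $A$. The sparsity lower bounds of Nelson and Nguyễn [NN14] also concern oblivious embeddings. The lower bound in [Der23] concerns the sub-gaussian constant of one family of sketches, and says nothing about their error.

For data-aware methods, the earlier bounds we know of count the coordinates used. This is so for active regression [CP19], for column subset selection [GS12], and for the combined sparsity of linear encoders [MB15]. In our setting they give $\Omega(d/(nk))$. By (2), this falls short of the truth by a factor of order $\min\{k,d/\Lambda\}$ when $\Lambda\le d$. The upper bound of [GS12] reads $\rho_{\rm svd}(d,n,1)\le d/(n-d+1)$, so Theorem 3 is sharp for $\rho_{\rm svd}$.

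### 5.2 Related techniques

Subspaces with a sparse *orthonormal* basis are studied in sparse PCA [VL13], where conditioning is not an issue. The use of tensor powers in place of nets goes back to Barvinok [Bar02] and is developed for the symmetric subspace by Harrow [Har13]. The rank argument in Appendix E follows a method of Alon [Alo09].

Our construction uses polytopes with few vertices that contain a large ball. This is a classical subject [BF88, CP88], in which $\ln(n/d)$ arises in the same way. Rounding a vector to a random vertex of such a polytope is the unbiased quantizer of [GKMM21]. Grouping vectors by direction is the idea behind locality-sensitive hashing [Cha02].

## 6 Conclusions and open questions

Sparse sketches were known to be able to imitate the Gaussian error. We showed that, in the worst case and below $d/\ln(n/d)$ non-zeros per row, they can do no better, however they are tailored to the data. Above this density they can, and we found the optimal gain, including its leading constant when $1\ll\Lambda\ll d$.

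**Open questions.** For fixed $\gamma\in(0,\infty)$, our bounds in (3) differ by a factor of up to 2. What is the true constant? Can the gain in Corollary 2 be obtained with the unweighted sketched loss, or in input sparsity time?

## A Notation and preliminaries for the proofs

**Patterns.** A *pattern* is a choice of $k$ positions in each row of an $n\times N$ matrix. There are $\binom Nk^n\le(eN/k)^{nk}$ patterns, and every $S\in\mathcal S_{n,k}$ is supported on one of them.

If $n\le N$, we can replace dependent rows of $S$ by coordinate vectors. This gives $S'\in\mathcal S_{n,k}$ of rank $n$ with $P_S\preceq P_{S'}$. So in Theorem 4, and in the definition of $\Phi$, it suffices to consider matrices of rank $n$.

**Counting monomials.** The number of monomials of degree $us$ in $s$ variables is

$$\binom{s+us-1}{us}\le\binom{s+us}{s}\le\big(e(1+u)\big)^s. \tag{6}$$

**Lemma 2 (Gaussian concentration [BLM13, DS01]).** *Let $G$ be an $N\times d$ standard Gaussian matrix.*

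1. *If $F$ is 1-Lipschitz for the Frobenius norm, then $\Pr\{F(G)\ge\mathbb EF(G)+x\}\le e^{-x^2/2}$. For $m$ such functions, $\mathbb E\max_iF_i\le\max_i\mathbb EF_i+\sqrt{2\ln m}$.*
2. *If $N\ge d$, each of the bounds $\sigma_{\min}(G)\ge\sqrt N-\sqrt d-x$ and $\|G\|\le\sqrt N+\sqrt d+x$ fails with probability at most $e^{-x^2/2}$.*

**Lemma 3 (Chen and Price [CP19]).** *For every $A$ and $\epsilon\in(0,1)$, there is a random diagonal matrix $D$ with $O(d/\epsilon)$ non-zeros, drawn without looking at $b$, such that $w_0=\arg\min_w\|D(Aw-b)\|^2$ satisfies $\mathbb EL(w_0)\le(1+\epsilon)L(w^*)$ for every $b$.*

The next lemma is a standard fact, in the form that we need.

**Lemma 4.** *For every $\tau>0$, there are $O(d\,e^{(\tau+2)^2/2})$ unit vectors in $\mathbb R^d$ whose convex hull contains the ball of radius $t=\tau/\sqrt{\tau^2+d}$ about the origin.*

*Proof.* Let $g$ be a standard Gaussian vector. If $g_1\in[\tau,\tau+1]$ and $\sum_{i\ge2}g_i^2\le d$, then $g_1/\|g\|\ge t$. The second event has probability at least $1/2$, because the median of a chi-squared variable is below its mean. So for every unit vector $v$, the cap $\{c:\langle c,v\rangle\ge t\}$ of the unit sphere has measure at least $p=\frac16e^{-(\tau+1)^2/2}$.

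Half-spaces have VC dimension $d+1$. By the $\epsilon$-net theorem [BEHW89], some set of $O(\frac dp\ln\frac1p)=O(d\,e^{(\tau+2)^2/2})$ unit vectors meets all these caps. The support function of its convex hull is then at least $t$ in every direction. ∎

## B Reduction to a trace bound: Proof of Lemma 1

Take $A=U$ and $b=Uw+\xi$, where $w\sim\mathcal N(0,I/\lambda)$ and $\xi\sim\mathcal N(0,I_N)$ are independent. Fix $S$, and write $P=P_S$ and $Q=U^\top PU$. The eigenvalues $q_i$ of $Q$ lie in $[0,1]$.

Observing $Sb$ is equivalent to observing $Pb$, and $\operatorname{Cov}(w\mid Pb)=(Q+\lambda I)^{-1}$. The vector $(I-P)\xi$ is independent of $(w,Pb)$. Hence

$$K_S:=\operatorname{Cov}(b\mid Sb)=(I-P)+(I-P)U(Q+\lambda I)^{-1}U^\top(I-P).$$

Using $\frac{1-q}{q+\lambda}\ge\frac1{q+\lambda}-1$, we obtain

$$\operatorname{tr}(U^\top K_SU)=\sum_i\frac{(1-q_i)(1+\lambda)}{q_i+\lambda}\ \ge\ \operatorname{tr}(Q+\lambda I)^{-1}-d, \tag{7}$$

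$$\operatorname{tr}K_S=N-\operatorname{rank}S+\sum_i\frac{1-q_i}{q_i+\lambda}\ \ge\ (N-d)+\operatorname{tr}(Q+\lambda I)^{-1}-n. \tag{8}$$

**Least squares.** Here $L(\hat w)-L(w^*)=\|\hat w-U^\top b\|^2$ and $\mathbb EL(w^*)=N-d$. Condition on the scheme's randomness, which is independent of $b$. Any function of $Sb$ estimates $U^\top b$ with mean squared error at least $\operatorname{tr}(U^\top K_SU)$. So a scheme with error $\rho$ satisfies $\rho\,(N-d)\ge\inf_S\operatorname{tr}(U^\top K_SU)$. Apply (7) and take the supremum over $\lambda$.

**Randomized SVD.** Let $K=\operatorname{Cov}(b)=I+UU^\top/\lambda$ and $M=K^{1/2}$. Then $\|M-M_d\|_F^2=N-d$, and

$$\|M-M\,\mathrm{Proj}_{SM}\|_F^2=\operatorname{tr}\big(K-KS^\top(SKS^\top)^\dagger SK\big)=\operatorname{tr}K_S .$$

Apply (8) and take the supremum over $\lambda$. ∎

## C Sparsely spanned subspaces: Proof of Theorem 4

Fix a pattern, let $s=nk$, and let $\mathcal T$ be the set of rank-$n$ matrices supported on the pattern. We may assume $\mathcal T$ is non-empty. Let $G'$ be an independent copy of $G$, and put $\Gamma=(G+iG')/\sqrt2$. We view $\Gamma$ as a standard complex Gaussian vector in $\mathbb C^{Nd}$.

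**Step 1: a dimension count.** For an integer $t\ge1$, let $\mathcal L$ be the complex span of the tensors

$$(S^\top Y)^{\otimes t},\qquad S\in\mathcal T,\quad Y\in\mathbb C^{n\times d}.$$

This expression is a tensor-valued polynomial. It is homogeneous of degree $t$ in the $s$ free entries of $S$, and homogeneous of degree $t$ in the $nd$ entries of $Y$. Its values lie in the span of its coefficients, so

$$\dim\mathcal L\le\binom{s+t-1}{t}\binom{nd+t-1}{t}.$$

**Step 2: moments of the supremum.** Let $\Pi$ be the orthogonal projector onto $\mathcal L$. If $S\in\mathcal T$ and $P_S\Gamma\ne0$, then $V=P_S\Gamma/\|P_S\Gamma\|_F$ has the form $S^\top Y$. Thus $V^{\otimes t}$ is a unit vector in $\mathcal L$, and

$$\|P_S\Gamma\|_F^{t}=\big|\langle V^{\otimes t},\Gamma^{\otimes t}\rangle\big|\le\|\Pi\,\Gamma^{\otimes t}\|.$$

The right side does not depend on $S$.

By Wick's formula, $\mathbb E[\Gamma^{\otimes t}(\Gamma^{\otimes t})^*]$ is the sum of the $t!$ operators that permute the tensor factors. Each of them acts as the identity on $\mathcal L$, which consists of symmetric tensors. Therefore

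$$\mathbb E\sup_{S\in\mathcal T}\|P_S\Gamma\|_F^{2t}\ \le\ t!\,\dim\mathcal L\ \le\ \binom{s+t-1}{t}(nd+t)^t.$$

Take $t=us$ with $u=\lceil16/\epsilon^2\rceil\le17/\epsilon^2$. Since $\ln(e(1+u))\le2\sqrt u$, we have $(e(1+u))^{1/u}\le e^{\epsilon/2}\le1+\epsilon$. Jensen's inequality and (6) now give

$$\mathbb E\sup_{S\in\mathcal T}\|P_S\Gamma\|_F^2\le(1+\epsilon)(nd+us).$$

**Step 3: back to real matrices.** Since $P_S$ is real, $2\|P_S\Gamma\|_F^2=\|P_SG\|_F^2+\|P_SG'\|_F^2$. Also $\mathbb E\|P_SG'\|_F^2=nd$ for each $S\in\mathcal T$. Moving the expectation over $G'$ inside the supremum can only decrease it, so

$$\mathbb E\sup_{S\in\mathcal T}\|P_SG\|_F^2\le2(1+\epsilon)(nd+us)-nd\le(1+2\epsilon)nd+\frac{68\,nk}{\epsilon^2}.$$

Hence $F_{\mathcal T}(G)=\sup_{S\in\mathcal T}\|P_SG\|_F$ has mean at most $(1+\epsilon)\sqrt{nd}+9\sqrt{nk}/\epsilon$.

**Step 4: all patterns.** Each $F_{\mathcal T}$ is 1-Lipschitz. By Lemma 2, taking the maximum over patterns adds at most $\sqrt{2nk\ln(eN/k)}$ to this bound. ∎

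## D Matching construction: Proof of Theorem 2

After a linear change of the variable $w$, we may assume that $A=U$ has orthonormal columns. Let $u_i^\top$ be its rows.

### D.1 Reduction to estimating a mean

Spend $O(d\Lambda)=O(n/\Lambda)$ one-sparse rows on Lemma 3, to get $w_0$ with $\mathbb EL(w_0)\le(1+1/\Lambda)L(w^*)$. All other rows are drawn independently of these, and we condition on $w_0$. Let $r=b-Uw_0$. For any row $s^\top$ of the sketch, the estimator can compute $s^\top r$ from $s^\top b$.

Draw an index $I$ with probabilities $p_i=\|u_i\|^2/d$, and set

$$x=u_I/\sqrt{p_I},\qquad y=r_I/\sqrt{p_I}.$$

Then

$$\|x\|^2=d,\qquad \mathbb Ey^2\le L(w_0),\qquad \mathbb E[xy]=U^\top r=w^*-w_0.$$

We will construct an unbiased estimate $\hat v$ of $\mathbb E[xy]$ that is linear in $r$, and return $\hat w=w_0+\hat v$. Then $\hat w$ is linear and unbiased, and $L(\hat w)-L(w^*)=\|\hat v-\mathbb E[xy]\|^2$.

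For the $(n,1)$-scheme, let $\hat v$ be the average of $n_1=(1-O(1/\Lambda))n$ independent copies of $xy$. Its mean squared error is at most $dL(w_0)/n_1$, which proves the second claim. We turn to the first.

### D.2 Labels

We attach a random label $J$ to the index $I$. Each row of the sketch will pool $k$ indices with the same label. Set

$$\tau=\sqrt{2\Lambda}-3,\qquad t^2=\frac{\tau^2}{\tau^2+d},\qquad g=kt^2,\qquad \theta=\frac{g}{1+g},$$

$$\kappa=\min\{k,\Lambda\}^{1/4},\qquad m=\min\{d,\lceil\kappa\rceil\}.$$

**First part of the label.** Let $c_j$ be the unit vectors from Lemma 4, and put $q_j=\sqrt d\,c_j/t$. Every value of $x$ is a convex combination of the $q_j$. So, given $I$, we can draw $j$ in such a way that $\mathbb E[q_j\mid I]=x$.

**Second part of the label.** This part deals with the few directions in which $x$ may still have large variance given $j$. Let $f_{j,1},\dots,f_{j,m}$ be the top $m$ orthonormal eigenvectors of $\mathbb E[xx^\top\mid j]$. Let $x'$ be the component of $x$ orthogonal to them. Since that matrix has trace $d$,

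$$\big\|\mathbb E[x'x'^\top\mid j]\big\|\le d/\kappa.$$

Draw $h$ uniformly from $\{1,\dots,m\}$. Then draw a sign $\sigma$ with conditional mean $\langle x,f_{j,h}\rangle/(2\sqrt d)$. Put

$$J=(j,h,\sigma),\qquad q'_J=2m\sqrt d\,\sigma f_{j,h}.$$

Then $\mathbb E[q'_J\mid I,j]=x-x'$. Each sign has conditional probability in $[1/4,3/4]$, so Bayes' rule gives $\Pr\{I=i\mid J\}\le3\Pr\{I=i\mid j\}$.

**Splitting $x$.** With $\nu_J=\mathbb E[x'\mid J]$, define

$$a_J=\theta q_j+(1-\theta)(q'_J+\nu_J),\qquad z=(1-\theta)(x'-\nu_J).$$

The vector $a_J$ depends only on the label, and $z$ is a known function of $(I,J)$. By construction,

$$\mathbb E[a_J+z\mid I]=x,\qquad\mathbb E[z\mid J]=0, \tag{9}$$

$$\mathbb E\big[\|z\|^2\mid J\big]\le(1-\theta)^2d,\qquad\big\|\mathbb E[zz^\top\mid J]\big\|\le3(1-\theta)^2d/\kappa. \tag{10}$$

Moreover, $\|a_J\|+\|z\|\le\sqrt d\,\big(\theta/t+(1-\theta)(2m+3)\big)$. We have $\theta/(t\sqrt k)=(1-\theta)\sqrt g$ and $2m+3\le7\kappa\le7\sqrt k/\kappa$. So it always holds that

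$$\frac{(\|a_J\|+\|z\|)^2}{k}\le(1-\theta)^2\,d\,\Big(\sqrt g+\frac7\kappa\Big)^2. \tag{11}$$

### D.3 The sketch and the estimator

A *pooled row with label $J$* is

$$\frac1k\sum_{l=1}^k\frac{e_{I_l}^\top}{\sqrt{p_{I_l}}},$$

where $I_1,\dots,I_k$ are drawn independently from the law of $I$ given $J$. It has at most $k$ non-zeros. Write $y_l$ and $z_l$ for the values of $y$ and $z$ at $(I_l,J)$. Applied to $r$, the row returns $\bar y=\frac1k\sum_ly_l$.

The sketch has two groups of pooled rows.

1. *Pilot rows.* For each label $J$ of positive probability, take $\lceil\Lambda\rceil$ independent pooled rows, and let $\hat\mu_J$ be the average of their outputs. Since $d\,e^{(\tau+2)^2/2}=n\,e^{1/2-\sqrt{2\Lambda}}$, this takes $O(n\Lambda^2e^{-\sqrt{2\Lambda}})=O(n/\Lambda)$ rows.

2. *Main rows.* For each of the remaining $n_1=(1-O(1/\Lambda))n$ rows, independently draw $J$ from its marginal law, and then draw a pooled row with that label. From its output, form
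$$\xi=\Big(a_J+\sum_{l=1}^kz_l\Big)\big(\bar y-\hat\mu_J\big).$$

No row depends on $b$. With $\bar\xi$ the average of the $n_1$ vectors $\xi$, the estimate is

$$\hat v=\bar\xi+\sum_J\Pr\{J\}\,a_J\hat\mu_J .$$

**Mean.** Condition on the pilot rows. Since $\mathbb E[z\mid J]=0$, the terms $z_l\hat\mu_J$, and the terms $z_ly_{l'}$ with $l\ne l'$, have mean zero. Hence

$$\mathbb E\xi=\mathbb E[a_Jy]+\mathbb E[zy]-\sum_J\Pr\{J\}\,a_J\hat\mu_J .$$

As $y$ is a function of $I$, (9) shows that $\hat v$ has conditional mean $\mathbb E[xy]$, whatever the pilot rows are. The main rows are conditionally i.i.d., so

$$\mathbb E\big\|\hat v-\mathbb E[xy]\big\|^2\le\mathbb E\|\xi\|^2/n_1. \tag{12}$$

**Variance.** Now condition on the label $J$ of one main row, and not on the pilots. Write

$$a=a_J,\qquad \mu_J=\mathbb E[y\mid J],\qquad \tilde y=y-\mu_J,\qquad v_J=\mathbb E[\tilde y^2\mid J].$$

Then $\bar y-\hat\mu_J=\frac1k\sum_l\tilde y_l+\zeta$. Here $\zeta=\mu_J-\hat\mu_J$ is independent of the row, has mean zero, and has variance at most $v_J/(k\Lambda)$. The pairs $(z_l,\tilde y_l)$ are i.i.d. with mean zero. Expanding the square, with all expectations conditional on $J$,

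$$\mathbb E\|\xi\|^2=\frac1k\,\mathbb E\big[\|a+z\|^2\tilde y^2\big]+\Big(1-\frac1k\Big)\Big(v_J\,\mathbb E\|z\|^2+2\big\|\mathbb E[z\tilde y]\big\|^2\Big)+\big(\|a\|^2+k\,\mathbb E\|z\|^2\big)\,\mathbb E\zeta^2 .$$

By Cauchy–Schwarz, $\|\mathbb E[z\tilde y]\|^2\le v_J\|\mathbb E[zz^\top]\|$. Using (10), (11) and $1-\theta=1/(1+g)$, we get

$$\mathbb E\big[\|\xi\|^2\mid J\big]\le\Big(1+\frac1\Lambda\Big)\frac{d\,v_J}{(1+g)^2}\Big[\Big(\sqrt g+\frac7\kappa\Big)^2+1+\frac6\kappa\Big]\le\Big(1+\frac1\Lambda\Big)\Big(1+\frac{62}\kappa\Big)\frac{d\,v_J}{1+g}.$$

**Conclusion.** We have $\mathbb Ev_J\le\mathbb Ey^2\le L(w_0)$. Substituting in (12) and averaging over $w_0$ shows that the scheme has error at most

$$\big(1+O(1/\kappa)\big)\,\frac{d}{n(1+g)}.$$

Finally,

$$g\ \ge\ \frac{k\tau^2}{d+2\Lambda}=\big(1-O(\Lambda^{-1/2})\big)\,\gamma\,\frac{d}{d+2\Lambda}.$$

This proves the first claim. ∎

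## E Bounded oversampling: Proof of Theorem 3

Here the trace of $U^\top P_SU$ is not enough, and we must control its spectrum. We first show that sparsely spanned subspaces have small nets.

**Lemma 5.** *For each $\eta>0$ there is a constant $C_\eta$ with the following property. The set of projectors $P_S$, over all $S\in\mathcal S_{n,k}$ of rank $n$, contains an $\eta\sqrt n$-net for the Frobenius norm of size at most $(C_\eta N/k)^{nk}$.*

*Proof.* Fix a pattern. Let $S_1,\dots,S_m$ be rank-$n$ matrices supported on it, whose projectors are pairwise more than $\eta\sqrt n$ apart. Let $\varphi_a$ be the vector of $n\times n$ minors of $S_a$, scaled to unit length.

Let $\vartheta_1,\dots,\vartheta_n$ be the principal angles between the row spans of $S_a$ and $S_b$, where $a\ne b$. The Cauchy–Binet formula gives $|\langle\varphi_a,\varphi_b\rangle|=\prod_i\cos\vartheta_i$. Also $\|P_{S_a}-P_{S_b}\|_F^2=2\sum_i\sin^2\vartheta_i$. Therefore

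$$\langle\varphi_a,\varphi_b\rangle^2\le e^{-\eta^2n/2}.$$

Choose an integer $u=u(\eta)$ with $e^{u\eta^2/2}\ge2e(1+u)$, and let $T$ be the Gram matrix of the tensors $\varphi_a^{\otimes uk}$. Up to scaling, these tensors are values of a single tensor-valued polynomial, homogeneous of degree $unk$ in the $nk$ free entries. By (6), $\operatorname{rank}T\le D:=(e(1+u))^{nk}$. Hence

$$m^2=(\operatorname{tr}T)^2\le D\,\|T\|_F^2\le D\big(m+m^2e^{-u\eta^2nk/2}\big)\le Dm+\frac{m^2}2 .$$

So $m\le2D$. A maximal separated set is a net, and we take the union of these nets over all patterns. ∎

**Proof of Theorem 3.** Fix $\lambda,\eta>0$ and an integer $R>\max\{\alpha,4\}$. Let $N=Rd$, and let $G$ be an $N\times d$ standard Gaussian matrix. Define

$$f(X)=\operatorname{tr}(X^\top X+\lambda dI)^{-1}.$$

The function $\sigma\mapsto1/(\sigma^2+\lambda d)$ is $(\lambda d)^{-3/2}$-Lipschitz. The vector of singular values is 1-Lipschitz for the Frobenius norm. So $f$ is Lipschitz with constant $\lambda^{-3/2}/d$.

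For a fixed projector $P$ of rank $n$, the matrix $G^\top PG$ is Wishart with $n$ degrees of freedom. By the Marchenko–Pastur theorem [BS10],

$$\mathbb Ef(PG)\to\psi(\lambda):=\int\frac{\pi_\alpha(dx)}{x+\lambda},$$

where $\pi_\alpha$ is the limiting spectral law of $G^\top PG/d$. This law is supported on $[(\sqrt\alpha-1)^2,(\sqrt\alpha+1)^2]$, and $\psi(0)=1/(\alpha-1)$.

By Lemma 2, $f(PG)$ falls more than $\eta$ below its mean with probability at most $e^{-\eta^2\lambda^3d^2/2}$. Since $k=o(d)$, the net of Lemma 5 has size $e^{o(d^2)}$. So, for all large $d$, there is a $G$ such that:

- $f(PG)\ge\psi(\lambda)-2\eta$ for every $P$ in the net;
- all singular values of $G$ lie between $(\sqrt R-2)\sqrt d$ and $(\sqrt R+2)\sqrt d$.

Replacing $P_S$ by the nearest point of the net changes $P_SG$ by at most $\eta\sqrt n\,\|G\|=O(\eta d)$ in Frobenius norm. Hence

$$f(P_SG)\ge\psi(\lambda)-O(\eta)\qquad\text{for all }S\in\mathcal S_{n,k}\text{ of rank }n,$$

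where the implied constant depends only on $\alpha$, $R$ and $\lambda$.

Let $U=G(G^\top G)^{-1/2}$ and $\beta=(\sqrt R-2)^2d$. For each $i$, the singular values satisfy $\sigma_i(P_SU)^2\le\sigma_i(P_SG)^2/\beta$. So

$$\operatorname{tr}\Big(U^\top P_SU+\frac{\lambda d}{\beta}I\Big)^{-1}\ge\beta\,f(P_SG).$$

It follows that

$$\liminf_{d\to\infty}\frac{\Phi(U)-n}{N}\ \ge\ \Big(1-\frac2{\sqrt R}\Big)^2\big(\psi(\lambda)-O(\eta)\big)-\frac\alpha R .$$

Let $\eta\to0$, then $\lambda\to0$, then $R\to\infty$. The right side tends to $1/(\alpha-1)$. By Lemma 1, both $\rho$ and $\rho_{\rm svd}$ have limit inferior at least $1/(\alpha-1)$, which is the limit of $d/(n-d-1)$. ∎
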